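\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Repetition times under long memory:\\
Stretched exponential laws for hidden Gaussian sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine the growth of the repetition time, the dual of the
  maximal repetition length, for finite-alphabet sources obtained by
  passing a stationary Gaussian process through a non-degenerate
  memoryless channel. The spectral density is assumed to lie in $L^p$
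  for some $p>1$ and to have a H\"older continuous inverse, which
  allows for long memory. For every such source, the logarithm of the
  repetition time of $k$-blocks is almost surely asymptotic to half of
  their collision entropy, even if this entropy grows sublinearly. For
  a quantized scalar process whose correlation $r(k)$ varies regularly
  with index $-\beta\in(-1,0)$, this logarithm is asymptotic to an
  explicit multiple of $(\log k)/r(k)$. Thus long memory yields a
  stretched exponential repetition time together with a positive
  Shannon entropy rate. If the spectral pole is moved away from the
  origin, the upper growth exponent remains $\beta$ for rational
  frequencies and jumps to $(2+\beta)/3$ for irrational ones.
\end{abstract}

\section{Introduction}

The waiting time for a coincidence among nearly independent trials is
governed by their collision entropy. This article shows that the rule
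also holds for overlapping blocks in the standard Gaussian models of
long memory. In these models, however, the collision entropy can grow
like a fractional power of the block length. Repeated strings are then
much longer than the classical theory predicts.

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over an alphabet
of $D$ letters and write $X_j^k:=(X_j,\ldots,X_k)$. In the notation of
D\k{e}bowski \cite{Debowski23}, the repetition time and the maximal
repetition length are
\begin{align}
  R^{(2)}_k&:=\min\{i\ge 1: X_{i+1}^{i+k}=X_{j+1}^{j+k}
  \text{ for some } 0\le j<i\},\\
  L^{(2)}_n&:=\max\{k\ge 0: X_{i+1}^{i+k}=X_{j+1}^{j+k}
  \text{ for some } 0\le j<i\le n-k\}.
\end{align}
They are linked by the duality $R^{(2)}_k>n\iff L^{(2)}_{n+k}<k$.
Logarithms are natural. We write $a_k\simeq b_k$ if $a_k/b_k\to1$, and
$a_k\asymp b_k$ if this ratio is eventually bounded away from zero and
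infinity.

For a discrete variable $A$ and an arbitrary variable $B$, let
$\mu_\gamma(A|B)$ be the $\ell^\gamma$ norm of the random vector
$(P(A=a|B))_a$. For $\gamma\in(1,\infty]$, the R\'enyi-Arimoto entropy is
\begin{align}
  H_\gamma(A|B):=-\frac{\gamma}{\gamma-1}\log\mean\mu_\gamma(A|B),
\end{align}
where the fraction equals $1$ for $\gamma=\infty$. A constant $B$ is
omitted. The collision entropy $H_2$ and the min-entropy $H_\infty$
satisfy $H_\infty(A)\le H_2(A)\le 2H_\infty(A)$. The Shannon entropy
rate is denoted by $h_1$.

We first review what is known. For any ergodic process, the recurrence
time of the initial block $X_1^k$ is $e^{h_1k+o(k)}$ almost surely
\cite{WynerZiv89,OrnsteinWeiss93}. Shields \cite{Shields92,Shields97}
showed that the Shannon entropy does not control the repetition time in
this way. Under a summability condition on the $\psi$-mixing rate,
Szpankowski \cite{Szpankowski93} proved that
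\begin{align}
  \label{Birthday}
  \log R^{(2)}_k\simeq\tfrac12H_2(X_1^k)\quad\text{a.s.},
\end{align}
where both sides grow linearly. (The factor $1/2$ is absorbed in his
definition of the entropy rate.) Related laws for common substrings of
two sequences also assume mixing \cite{BarrosOther19,Shaabanian26}.
D\k{e}bowski \cite{Debowski23} addressed sublinear growth at the level
of the Hilberg exponent $\limsup_k(\log a_k)/\log k$. He bounded the
exponent of $\log R^{(2)}_k$ from below by that of a conditional
min-entropy. He bounded it from above by that of $H_\infty(X_1^k)$
under short memory, which requires the variances of string counts to
grow at most linearly in the sample length.

His motivation comes from natural language. For texts, $h_1$ appears
to be positive, whereas $L^{(2)}_n$ grows roughly like $(\log n)^3$
\cite{Debowski15}; see \cite{TanakaIshii26} for recent measurements of
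repeats and R\'enyi entropies. Counts in texts, however, obey Taylor's
law, a power law for the variance which suggests long memory. As noted
in \cite{Debowski23}, the upper bound may therefore not apply to the
data that inspired it.

Our goal is to find the repetition time in the presence of long memory,
and to see whether long memory can itself produce the stretched
exponential growth. We do so for the following class of processes.

\begin{definition}[hidden Gaussian source]
  \label{defSource}
  Let $(Z_i)_{i\in\mathbb{Z}}$ be a centered stationary Gaussian
  process in $\mathbb{R}^d$ with covariance
  \begin{align}
    r(n):=\mean Z_nZ_0^{T}
    =\int_{\mathbb{R}/\mathbb{Z}}e^{2\pi \mathrm{i}n\lambda}f(\lambda)\,d\lambda .
  \end{align}
  Assume that $f\in L^p$ for some $p>1$, that $f$ is invertible almost
  everywhere, and that $f(\lambda)^{-1}$ has a H\"older continuous
  version. Given $(Z_i)_{i\in\mathbb{Z}}$, let the letters $X_i$ be
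  independent with distributions $W(\cdot|Z_i)$, where $W$ is a
  measurable channel into a finite alphabet. Assume that $W$ is
  non-degenerate, i.e., no letter $x$ has $W(x|z)=1$ for almost all
  $z$. Then $(X_i)_{i\in\mathbb{Z}}$ is called a hidden Gaussian source.
\end{definition}

The conditions on $f$ permit poles. They hold for fractional Gaussian
noise with Hurst index in $[1/2,1)$, for the usual invertible ARFIMA
models with long memory \cite{Beran94}, and for Gegenbauer processes
with long memory \cite{GrayOther89}. Every hidden Gaussian source is
ergodic and has $h_1>0$, see Section \ref{secSplit}. Our main result is
as follows.

\begin{theorem}
  \label{theoOne}
  Every hidden Gaussian source satisfies
  \begin{align}
    \label{MainOne}
    \log R^{(2)}_k\simeq\tfrac12H_2(X_1^k)\quad\text{a.s.}
  \end{align}
  Moreover, for every $\gamma\in(1,\infty]$,
  \begin{align}
    \label{MainOneCond}
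    H_\gamma(X_1^k|X_{-\infty}^0,X_{k+1}^\infty)\simeq H_\gamma(X_1^k).
  \end{align}
\end{theorem}
\noindent
\emph{Remark:} By (\ref{MainOneCond}), the two min-entropies in the
sandwich of \cite{Debowski23} are asymptotically equal in this class.
By (\ref{MainOne}), they give $\log R^{(2)}_k$ asymptotically within a
factor of two, without short memory. The difficulty is that
$H_2(X_1^k)$ can be as small as $k^{0.01}$, so the usual errors of size
$e^{o(k)}$ are too large. Our tool is Proposition \ref{propDomination}.
It shows that conditioning on the long-memory component raises the
probabilities of all strings at most to the power $1-o(1)$, up to a
common random factor with a small mean.

The remaining theorems evaluate (\ref{MainOne}) in the scalar case
$d=1$, where we normalize $r(0)=1$ and put
$\Sigma_k:=(r(i-j))_{i,j=1}^k$. We call the source \emph{quantized} if
$X_i$ is a non-decreasing, non-constant function of $Z_i$, such as its
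sign. We call it a \emph{softmax source} if
$W(x|z)\propto e^{s_xz+b_x}$ with $s_1<\cdots<s_D$. In that case we put
$\Delta:=\max\{s_2-s_1,s_D-s_{D-1}\}$.

\begin{theorem}
  \label{theoTwo}
  For a quantized hidden Gaussian source, define
  \begin{align}
    \Theta_k:=\min_{h\in\mathbb{R}^k}
    \Big(h^T\Sigma_k^{-1}h+\sum_{i=1}^ke^{-h_i^2}\Big).
  \end{align}
  There is a constant $C$ such that almost surely, for large $k$,
  \begin{align}
    \Theta_k(\log k)^{-C}\le\log R^{(2)}_k\le C\Theta_k .
  \end{align}
\end{theorem}
\noindent
\emph{Remark:} Thus the Hilberg exponent of $\log R^{(2)}_k$ depends on
the spectrum alone and is the same for all quantizers.

For the classical form of long memory, we obtain the exact constant.

\begin{theorem}
  \label{theoThree}
  Consider a quantized or softmax hidden Gaussian source such that
  $r(n)$ is eventually positive and regularly varying with index
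  $-\beta\in(-1,0)$. Put $\ell_k:=\sqrt{2(1-\beta)\log k}$ in the
  quantized case and $\ell_k:=(1-\beta)\Delta^{-1}\log k$ in the
  softmax case. Then
  \begin{align}
    \label{MainThree}
    \log R^{(2)}_k\simeq H_\infty(X_1^k)\simeq
    \theta_k:=\frac{\kappa_\beta\,\ell_k^2}{2r(k)}\quad\text{a.s.},
    \qquad
    \kappa_\beta:=\frac{\cos(\frac{\pi\beta}{2})\,
    \Gamma(\frac{1+\beta}{2})^2}{\pi\,\Gamma(1+\beta)} .
  \end{align}
  In particular, a quantized source with $r(n)\simeq An^{-\beta}$ satisfies
  \begin{align}
    \label{MainThreeDual}
    L^{(2)}_n\simeq\left(\frac{\beta A}{(1-\beta)\kappa_\beta}\cdot
    \frac{\log n}{\log\log n}\right)^{1/\beta}\quad\text{a.s.}
  \end{align}
\end{theorem}
\noindent
\emph{Remark 1:} For these quantized sources, the indicators of the top
letter have covariances $\asymp r(n)$. Its count in $X_1^n$ therefore
has variance $n^{2\mathsf{H}+o(1)}$, where $\mathsf{H}=1-\beta/2$ is
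the Hurst index. So short memory fails, and the scaling of variance
determines the growth $L^{(2)}_n=(\log n)^{1/(2-2\mathsf{H})+o(1)}$.
The cubic law corresponds to $\mathsf{H}=5/6$. We do not claim that
texts are generated by such a source.
\\
\emph{Remark 2:} The density
$f(\lambda)\propto|\lambda|^{\beta-1}\log(1/|\lambda|)$ on $[-1/2,1/2]$
has $r(n)\simeq An^{-\beta}\log n$ for some $A>0$. Its quantization has
$h_1>0$ and $L^{(2)}_n\simeq C(\log n)^{1/\beta}$. The construction of
ergodic processes with these two properties was posed as a problem in
\cite{Debowski21}; see also \cite{Debowski18}. Another arXiv version of
\cite{Debowski23} announces a different approach, by concatenation of
long words.
\\
\emph{Remark 3:} The min-entropy in (\ref{MainThree}) is asymptotically
attained by a constant string. Probabilities of constant strings are
studied under the names of persistence and entropic repulsion
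\cite{BolthausenOther95,DemboMukherjee17,FeldheimOther}. The form of
$\theta_k$, a capacity times a squared level, and the method of
estimating it come from that literature. Here we need an estimate that
covers all strings together.

Long memory can also be cyclic, as for the Gegenbauer density
$f(\lambda)\propto|\cos2\pi\lambda-\cos2\pi\omega|^{\beta-1}$ with
$0<\omega<1/2$. A different exponent then appears, depending on the
arithmetic of $\omega$. For $\lambda\in\mathbb{R}/\mathbb{Z}$, let
$|\lambda|$ denote the distance to zero.

\begin{theorem}
  \label{theoFour}
  Consider a quantized hidden Gaussian source such that $f(\lambda)$
  lies between two positive multiples of
  $|\lambda-\omega|^{\beta-1}+|\lambda+\omega|^{\beta-1}$, where
  $0<\beta<1$. Almost surely:
  \begin{enumerate}
  \item If $\omega$ is rational then $\log R^{(2)}_k\asymp k^\beta\log k$.
  \item If $\omega$ is irrational then
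    $0<\limsup_{k\to\infty}k^{-(2+\beta)/3}\log R^{(2)}_k<\infty$.
  \item If $\omega$ is irrational with bounded partial quotients then
    \begin{align}
      \log R^{(2)}_k\asymp k^{(2+\beta)/3},\qquad
      L^{(2)}_n\asymp(\log n)^{3/(2+\beta)}.
    \end{align}
  \end{enumerate}
\end{theorem}
\noindent
\emph{Remark:} For irrational $\omega$, the longest run of one letter
in $X_1^n$ has length $O(\log n)$, see Section \ref{secCyclic}. Hence
these long repeats are not runs, and persistence estimates do not
detect them.

The article proceeds as follows. Section \ref{secSplit} isolates the
long-memory component and shows that conditioning on it is harmless.
Sections \ref{secUpper} and \ref{secLower} bound the repetition time
from both sides. Sections \ref{secEntropy} and \ref{secCyclic} evaluate
the entropies. Section \ref{secFinal} assembles the theorems.
Throughout, $c$ and $C$ are positive constants that may depend on the
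source and change from line to line, and $k$ is sufficiently large.

\section{Splitting off the long memory}
\label{secSplit}

For a centered Gaussian vector $G$, the Cameron-Martin norm is
$\|h\|_G:=\sup\{\langle v,h\rangle:\var\langle v,G\rangle\le1\}$. If
the covariance $\Sigma$ of $G$ is invertible then
$\|h\|_G^2=h^T\Sigma^{-1}h$. We use four classical facts: Gaussian
isoperimetry, concentration, the shift inequality, and
\v{S}id\'ak's inequality.

\begin{lemma}[\cite{Borell75,Sidak67}, see also \cite{Lifshits12}]
  \label{lemGauss}
  Let $G$ be a centered Gaussian vector and $t\ge0$.
  \begin{itemize}
  \item[(a)] If $K$ is compact, $P(G\in K)\ge1/2$, and
    $I(y):=\inf\{\frac12\|h\|_G^2:y-h\in K\}$, then $P(I(G)>t)\le e^{-t}$.
  \item[(b)] If $S$ is a supremum of linear functions of $G$ with
    variances at most $s^2$, then $P(S>\mean S+t)\le e^{-t^2/(2s^2)}$.
  \item[(c)] If $K=-K$ is a Borel set, then
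    $P(G\in h+K)\ge e^{-\|h\|_G^2/2}P(G\in K)$.
  \item[(d)] $P(|G_i|<t_i\text{ for all }i)\ge\prod_iP(|G_i|<t_i)$.
  \end{itemize}
\end{lemma}

Our assumptions on $f$ enter Theorem \ref{theoOne} only through the
next lemma. It confines all long-range dependence to a component of
small variance.

\begin{lemma}
  \label{lemSplit}
  There are $\sigma>0$ and $c_0\in(0,1)$ such that for every large $m$,
  the process $Z$ has the distribution of $\sigma N+U+Y$. Here $N$,
  $U$, $Y$ are independent centered stationary Gaussian processes, $N$
  is standard white noise, the covariance of $U$ vanishes at lags
  greater than $m$, and $\mean|Y_0|^2\le m^{-c_0}$. In particular,
  $\|r(n)\|\le Cn^{-c_0}$ for $n\ge1$.
\end{lemma}
\begin{proof}
  We may assume that $p\le2$ and that the H\"older exponent $\tau$ is
  less than $1$. Since $f^{-1}$ is bounded, $f\ge3\sigma^2\mathbf{I}$
  for some $\sigma>0$. Put $\epsilon:=m^{-\tau/3}$ and
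  $f_\epsilon:=(f^{-1}+\epsilon\mathbf{I})^{-1}$. For large $m$, we have
  $2\sigma^2\mathbf{I}\le f_\epsilon\le f$. The inequality
  $t-t/(1+\epsilon t)\le\epsilon^{p-1}t^p$, applied to the eigenvalues
  of $f$, gives $\int\tr(f-f_\epsilon)\le C\epsilon^{p-1}$.

  By the resolvent identity, $f_\epsilon$ has H\"older constant at most
  $C\epsilon^{-2}$. Hence its Fej\'er mean $f^*$ of degree $m$ differs
  from it by at most $\delta:=C\epsilon^{-2}m^{-\tau}=Cm^{-\tau/3}$ in
  norm, uniformly. Let $U$ and $Y$ have spectral densities
  \begin{align}
    f_U:=f^*-(\sigma^2+\delta)\mathbf{I},\qquad
    f_Y:=f-f^*+\delta\mathbf{I}.
  \end{align}
  Both are positive semidefinite for large $m$. The first is a
  trigonometric polynomial of degree at most $m$, and
  $\int\tr f_Y\le C\epsilon^{p-1}+d\delta$. Finally, $r(m+1)$ is also
  the covariance of $Y$ at lag $m+1$, so $\|r(m+1)\|\le\mean|Y_0|^2$.
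\end{proof}

The white noise smooths the channel. We discard the letters $x$ such
that $W(x|\cdot)=0$ almost everywhere and put
\begin{align}
  V(x|y):=\mean W(x|y+\sigma N_0)\in(0,1).
\end{align}
Given $U+Y$, the letters $X_i$ are independent with distributions
$V(\cdot|U_i+Y_i)$. This shows that $h_1>0$. Ergodicity holds because
$Z$ is mixing and the channel is memoryless.

Let $\Phi$ be the standard normal distribution function. The first
claim below is familiar from randomized smoothing \cite{CohenOther19}.

\begin{lemma}
  \label{lemSmooth}
  The function $y\mapsto\Phi^{-1}(V(x|y))$ is $\sigma^{-1}$-Lipschitz.
  Moreover, for $\eta_k:=C/\sqrt{\log k}$ with a suitable $C$,
  \begin{align}
    \label{Stable}
    V(x|y')\ge e^{-1/k}\,V(x|y)^{1+\eta_k}
    \quad\text{whenever }|y-y'|\le1/\log k .
  \end{align}
\end{lemma}
\begin{proof}
  Regard $W(x|\cdot)$ as a randomized test between the normal
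  distributions with means $y$, $y'$ and covariance
  $\sigma^2\mathbf{I}$. By the Neyman-Pearson lemma, half-spaces are
  extremal. So $V(x|y)=\Phi(t)$ implies
  $V(x|y')\ge\Phi(t-|y-y'|/\sigma)$, which is the first claim.

  Put $\psi:=-\log\Phi$ and $s:=1/(\sigma\log k)$. We need
  $\psi(t-s)\le(1+\eta_k)\psi(t)+1/k$. The continuous function
  $|\psi'(t)|/\psi(t)$ tends to $0$ as $t\to-\infty$ and is asymptotic
  to $t$ as $t\to\infty$. Hence for $t\le2\sqrt{\log k}$, we have
  $\psi(t-s)\le\exp(Cs\sqrt{\log k})\,\psi(t)$. For larger $t$, we have
  $\psi(t-s)\le\psi(2\sqrt{\log k}-s)\le1/k$.
\end{proof}

The next lemma does not require stationarity. It holds for any
$\sigma>0$ and any non-degenerate channel.

\begin{lemma}
  \label{lemCrude}
  Let $G_1,\ldots,G_M$ be centered jointly Gaussian vectors in
  $\mathbb{R}^d$ with $\mean|G_i|^2\le a^2$, whose joint covariance
  lies between $\sigma^2\mathbf{I}$ and $\Lambda\mathbf{I}$. Pass them
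  through the channel. For any $t>0$, each output string has
  probability at most
  \begin{align}
    \exp\Big(-\frac{Mt^2}{2\Lambda}\Big)+
    \exp\Big(-\frac M2\,\Phi\Big(-C_0-\frac{2(a+t)}{\sigma}\Big)\Big),
  \end{align}
  where $C_0:=\max_x\Phi^{-1}(V(x|0))$.
\end{lemma}
\begin{proof}
  Write $G=\sigma N+S$ with independent Gaussian summands. By Lemma
  \ref{lemGauss}(b), the Euclidean norm of $S$ exceeds $(a+t)\sqrt M$
  with probability at most $e^{-Mt^2/(2\Lambda)}$. Otherwise, at least
  half of the indices satisfy $|S_i|\le2(a+t)$. For these indices,
  Lemma \ref{lemSmooth} gives
  $\max_xV(x|S_i)\le\Phi(C_0+2(a+t)/\sigma)$. The outputs are
  independent given $S$, so the claim follows.
\end{proof}

Suppose that the covariance matrix of $Z_1^k$ has norm $O(k^{1-\beta})$
for some $\beta\in(0,1)$. Taking $t=\epsilon\sqrt{\log k}$ with a small
$\epsilon$ in Lemma \ref{lemCrude}, we obtain
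\begin{align}
  \label{CrudeBeta}
  H_\infty(X_1^k)\ge ck^\beta\log k .
\end{align}
This norm is at most $\sum_{|n|<k}\|r(n)\|$. Hence, by Lemma
\ref{lemSplit}, every hidden Gaussian source satisfies
\begin{align}
  \label{Crude}
  H_\gamma(X_1^k)\ge H_\infty(X_1^k)\ge k^{c_0}.
\end{align}

From now on, for a given $k$, we use the decomposition of Lemma
\ref{lemSplit} with
\begin{align}
  m:=\lceil(\log k)^{4/c_0}\rceil .
\end{align}
Then $\mean|Y_0|^2\le(\log k)^{-4}$. Given $Y$, groups of letters at
mutual distances greater than $m$ are independent. By (\ref{Crude}),
terms of order $m$ are negligible compared with the entropies. Define
\begin{align}
  K:=\Big\{y\in(\mathbb{R}^d)^k:\max_i|y_i|\le\frac1{2\log k}\Big\}.
\end{align}
The union bound gives
$P(Y_1^k\notin K)\le2dk\,e^{-(\log k)^2/(8d)}\le1/2$. Let $I$ be the
function of Lemma \ref{lemGauss}(a) for this $K$ and $G=Y_1^k$.

Although $Y$ is typically small, it cannot be dropped, since its large
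deviations may determine the R\'enyi entropies. We can, however,
condition on it at little cost.

\begin{proposition}
  \label{propDomination}
  There is a function $\Xi_k$ of $Y_1^k$ with
  $\mean\Xi_k\le C\sqrt{\log k}$ such that almost surely, for all
  strings $x$ of length $k$,
  \begin{align}
    \label{Domination}
    P(X_1^k=x|Y)\le\Xi_k\,P(X_1^k=x)^{1/(1+\eta_k)}.
  \end{align}
  Consequently, $H_\gamma(X_1^k|Y)\simeq H_\gamma(X_1^k)$ for every
  $\gamma\in(1,\infty]$.
\end{proposition}
\begin{proof}
  Write $\eta:=\eta_k$ and $P(x):=P(X_1^k=x)$. The conditional
  probability of $x$ given $Y$ depends only on $y=Y_1^k$ and equals
  \begin{align}
    P_y(x):=\mean\prod_{i=1}^kV(x_i|U_i+y_i).
  \end{align}
  By (\ref{Stable}) and the Jensen inequality,
  $P_{y'}(x)\ge e^{-1}P_y(x)^{1+\eta}$ for all $y'\in y+2K$. If
  $y-h\in K$ then $h+K\subset y+2K$. So Lemma \ref{lemGauss}(c) yields
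  $P(Y_1^k\in y+2K)\ge\frac12e^{-I(y)}$. Therefore, for all $x$ and $y$,
  \begin{align}
    P(x)=\mean P_{Y_1^k}(x)\ge\frac1{2e}\,e^{-I(y)}P_y(x)^{1+\eta}.
  \end{align}
  This gives (\ref{Domination}) with
  $\Xi_k:=2e\exp(I(Y_1^k)/(1+\eta))$. By Lemma \ref{lemGauss}(a),
  $\mean\Xi_k\le2e(1+\eta)/\eta\le C\sqrt{\log k}$.

  For a finite $\gamma$, put $\gamma':=\gamma/(1+\eta)$, which exceeds
  $1$ for large $k$. Since $H_{\gamma'}\ge H_\gamma$, inequality
  (\ref{Domination}) implies
  \begin{align}
    \mean\mu_\gamma(X_1^k|Y)
    \le\mean\Xi_k\Big(\sum_xP(x)^{\gamma'}\Big)^{1/\gamma}
    \le\mean\Xi_k\,\exp\Big(-\frac{\gamma'-1}{\gamma}H_\gamma(X_1^k)\Big).
  \end{align}
  For $\gamma=\infty$, the bound is
  $\mean\Xi_k\exp(-H_\infty(X_1^k)/(1+\eta))$. In view of
  (\ref{Crude}), we obtain
  $H_\gamma(X_1^k|Y)\ge(1-o(1))H_\gamma(X_1^k)$. Conversely,
  conditioning does not increase $H_\gamma$, by convexity of the norm.
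\end{proof}

\section{Bounding the repetition time from above}
\label{secUpper}

A few blocks separated by a high power of $k$ are nearly independent,
even on exponentially rare events. Fix an integer $b>6/c_0$ and put
$g:=k^b$.

\begin{lemma}
  \label{lemDistant}
  Consider at most four $k$-blocks of the source whose starting points
  are at mutual distances at least $g$. Let $P$ be their joint
  distribution and $Q$ the product of their marginals. For any event $E$,
  \begin{align}
    P(E)\le(1+Ck^{-2})\max\{Q(E),D^{-2k}\}.
  \end{align}
  The same holds with $P$ and $Q$ interchanged.
\end{lemma}
\begin{proof}
  Let $\Sigma_P$ and $\Sigma_Q$ be the covariances of the underlying
  Gaussian vectors. Both dominate $\sigma^2\mathbf{I}$, and
  $\|\Sigma_P-\Sigma_Q\|\le Ck(g-k)^{-c_0}$. Hence the eigenvalues of
  $\Sigma_Q^{-1}\Sigma_P$ are $1+\delta_j$ with $|\delta_j|\le k^{-4}$,
  and there are at most $4dk$ of them. Let $\rho$ be the density of the
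  first Gaussian law with respect to the second. For $q:=k^3$, a
  Gaussian integration gives
  \begin{align}
    \|\rho\|_q=\prod_j(1+\delta_j)^{-\frac{q-1}{2q}}
    \big(1-(q-1)\delta_j\big)^{-\frac1{2q}}=1+O(k^{-3}).
  \end{align}
  The conditional probability of $E$ given the Gaussian vector is the
  same $[0,1]$-valued function under both laws. So the H\"older
  inequality yields $P(E)\le\|\rho\|_q\,Q(E)^{1-1/q}$. It remains to
  note that $D^{2k/q}=1+O(k^{-2})$. The argument is symmetric in $P$
  and $Q$.
\end{proof}

Put $p_k:=e^{-H_2(X_1^k)}\ge D^{-k}$. By Lemma \ref{lemDistant},
uniformly in $i\ge g$,
\begin{align}
  \label{FarMatch}
  P(X_1^k=X_{i+1}^{i+k})=(1+O(k^{-2}))\,p_k .
\end{align}
Now the usual second moment argument applies, cf.\
\cite{Szpankowski93,BarrosOther19}.

\begin{proposition}
  \label{propUpper}
  Almost surely, $\log R^{(2)}_k\le\frac12H_2(X_1^k)+C\log k$ for
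  large $k$.
\end{proposition}
\begin{proof}
  Take $n:=\lceil k^2p_k^{-1/2}\rceil$ blocks of length $k$ with
  starting points spaced by $g$. Let $F$ count the pairs of equal
  blocks and put $F_0:=\binom n2p_k$. By (\ref{FarMatch}),
  $\mean F=(1+O(k^{-2}))F_0$. Three independent blocks coincide with
  probability at most $p_k^{3/2}$. We split $F^2$ according to whether
  two pairs are disjoint, share one block, or are identical. Lemma
  \ref{lemDistant} gives
  \begin{align}
    \mean F^2\le(1+Ck^{-2})\big(F_0^2+n^3p_k^{3/2}+F_0\big)
    =(1+O(k^{-2}))F_0^2 .
  \end{align}
  By the Chebyshev inequality, $P(R^{(2)}_k>gn)\le P(F=0)=O(k^{-2})$.
  We conclude by the Borel-Cantelli lemma.
\end{proof}

\section{Bounding the repetition time from below}
\label{secLower}

It remains to control matches between close or overlapping blocks. If
a string $A'$ arises from a string $A$ by erasing letters at $s$ fixed
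positions, then
\begin{align}
  \label{Erase}
  \mu_\gamma(A|B)\le\mu_\gamma(A'|B)\le D^s\mu_\gamma(A|B).
\end{align}

\begin{lemma}
  \label{lemNear}
  For every $i\ge1$,
  \begin{align}
    P(X_1^k=X_{i+1}^{i+k})\le D^{7m}e^{-H_2(X_1^k|Y)/2}.
  \end{align}
\end{lemma}
\begin{proof}
  We first find at most seven disjoint intervals that cover
  $\{1,\ldots,k\}$ and fall into groups of size at least two, such that
  the match forces equal strings within each group. For $i\ge k$, we
  take the two matching blocks. For $i<k$, the match means that
  $X_1^{k+i}$ has period $i$. Put $(j,n):=(i,k+i)$ if $i>k/2$, and
  $(j,n):=(i\lfloor k/(2i)\rfloor,k)$ otherwise. Then $X_1^n$ has
  period $j$ and $2j\le n<4j$. So $X_1^n$ has the form $ABABA$ or
  $ABABABA$, where $AB$ has length $j$ and $A$ has length $n\bmod j$.
  This supplies the intervals.

  Erase the last $m$ positions of each interval, or the whole interval
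  if it is shorter. The remaining strings are independent given $Y$.
  For $s\ge2$ independent variables with distributions
  $\pi_1,\ldots,\pi_s$, the probability that all are equal is at most
  $\prod_t\|\pi_t\|_s\le\prod_t\|\pi_t\|_2$, by the H\"older
  inequality. The $\ell^2$ norm is multiplicative over independent
  variables. Hence the conditional probability of the match is at most
  $\mu_2(X'|Y)$, where $X'$ consists of all remaining letters. These
  include all but at most $7m$ letters of $X_1^k$. By (\ref{Erase}),
  $\mu_2(X'|Y)\le D^{7m}\mu_2(X_1^k|Y)$. Now take expectations.
\end{proof}

\begin{proposition}
  \label{propLower}
  For any $\epsilon\in(0,1)$, almost surely
  $\log R^{(2)}_k\ge\frac{1-\epsilon}{2}H_2(X_1^k)$ for large $k$.
\end{proposition}
\begin{proof}
  Write $H:=H_2(X_1^k)$ and $n:=\lfloor e^{(1-\epsilon)H/2}\rfloor$. We
  apply Lemma \ref{lemNear} to lags below $g$ and (\ref{FarMatch}) to
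  the other lags. The union bound gives
  \begin{align}
    P(R^{(2)}_k\le n)\le ngD^{7m}e^{-H_2(X_1^k|Y)/2}+2n^2e^{-H}.
  \end{align}
  By Proposition \ref{propDomination} and (\ref{Crude}), this is at
  most $e^{-\epsilon H/4}\le\exp(-\epsilon k^{c_0}/4)$ for large $k$.
  These bounds are summable.
\end{proof}

\section{Evaluating the entropies}
\label{secEntropy}

From now on, $d=1$ and $r(0)=1$. Put
$v_k(y):=1-\max_xP(X_i=x|Y_i=y)$. Given $Y$, the letters in one residue
class modulo $m+1$ are independent. Choosing the best class, we obtain
\begin{align}
  \label{Residue}
  \mu_\infty(X_1^k|Y)\le\exp\Big(-\frac1{m+1}\sum_{i=1}^kv_k(Y_i)\Big).
\end{align}
For a quantized source, fix $u>0$ such that $Z_i>u$ yields the top
letter and $Z_i<-u$ yields the bottom letter. Considering these two
letters, we see that
\begin{align}
  \label{Uncertain}
  v_k(y)\ge\Phi\Big(-\frac{|y|+u}{\sqrt{1-\var Y_0}}\Big),
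  \qquad\text{where }\var Y_0\le(\log k)^{-4}.
\end{align}

\begin{proposition}
  \label{propVariational}
  For a quantized hidden Gaussian source and any $h\in\mathbb{R}^k$,
  \begin{align}
    \label{Shift}
    H_\infty(X_1^k)\le\tfrac12h^T\Sigma_k^{-1}h
    +C\sum_{i=1}^ke^{-(|h_i|-u)^2/2}.
  \end{align}
  Moreover, $c\,\Theta_k/m-\log2\le H_\infty(X_1^k)\le C\Theta_k$.
\end{proposition}
\begin{proof}
  Let $J:=\{i:|h_i|\ge u+1\}$. Let $E$ be the event that
  $|Z_i-h_i|<|h_i|-u$ for all $i\in J$. By Lemma \ref{lemGauss}(c) and (d),
  \begin{align}
    -\log P(E)\le\tfrac12h^T\Sigma_k^{-1}h
    +C\sum_{i\in J}e^{-(|h_i|-u)^2/2}.
  \end{align}
  The event $E$ determines $X_i$ for $i\in J$. So some string has
  probability at least $D^{-(k-|J|)}P(E)$. For $i\notin J$, we have
  $\log D\le Ce^{-(|h_i|-u)^2/2}$. This proves (\ref{Shift}). Applying
  (\ref{Shift}) to $2h$, where $h$ attains $\Theta_k$, gives
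  $H_\infty(X_1^k)\le C\Theta_k$.

  By Lemma \ref{lemGauss}(a), $I(Y_1^k)\le\Theta_k/4$ except with
  probability $e^{-\Theta_k/4}$. The covariance of $Y_1^k$ is dominated
  by $\Sigma_k$. So on this event there is an $h$ with
  $\max_i|Y_i-h_i|\le1$ and
  $h^T\Sigma_k^{-1}h\le\|h\|_{Y_1^k}^2\le\Theta_k/2$. Then
  $\sum_ie^{-h_i^2}\ge\Theta_k/2$, whereas (\ref{Uncertain}) gives
  $v_k(Y_i)\ge ce^{-h_i^2}$. By (\ref{Residue}),
  \begin{align}
    \mu_\infty(X_1^k)\le\mean\mu_\infty(X_1^k|Y)
    \le e^{-\Theta_k/4}+e^{-c\Theta_k/m},
  \end{align}
  which is the lower bound.
\end{proof}

The constant $\kappa_\beta$ is the Riesz capacity of the unit interval.
Namely, let $\nu_*$ be the probability density on $[0,1]$ proportional
to $(t(1-t))^{(\beta-1)/2}$. It is classical \cite{Landkof72} that
\begin{align}
  \label{Equilibrium}
  \int_0^1|s-t|^{-\beta}\nu_*(t)\,dt=1/\kappa_\beta
  \quad\text{for all }s\in[0,1].
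\end{align}
We need a discrete version of this identity.

\begin{lemma}
  \label{lemEquilibrium}
  Let $r$ be as in Theorem \ref{theoThree} and let $\epsilon\in(0,1)$.
  For large $k$, there is a probability vector $(\nu_j)_{j=1}^k$ with
  $\nu_j\le C_\epsilon/k$ such that for all $1\le i\le k$,
  \begin{align}
    \label{Potential}
    (1-\epsilon)\frac{r(k)}{\kappa_\beta}\le\sum_j\nu_jr(i-j)
    \le\sum_j\nu_j|r(i-j)|\le(1+\epsilon)\frac{r(k)}{\kappa_\beta}.
  \end{align}
\end{lemma}
\begin{proof}
  Replace $\nu_*$ in (\ref{Equilibrium}) by $\min\{\nu_*,T\}$. The
  integral is then continuous in $s$ and increases to $1/\kappa_\beta$
  as $T\to\infty$, uniformly by Dini's theorem. After normalization, we
  obtain a continuous probability density $\bar\nu$ for which the
  integral stays within $\epsilon/(2\kappa_\beta)$ of $1/\kappa_\beta$.

  Let $\nu_j$ be proportional to $\bar\nu(j/k)$ and divide the sums in
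  (\ref{Potential}) by $r(k)$. By Karamata's theorem, the terms with
  $|i-j|\le\delta k$ contribute $O(\delta^{1-\beta})$ as $k\to\infty$.
  For the other terms, $r(i-j)/r(k)-|(i-j)/k|^{-\beta}\to0$ uniformly,
  by the uniform convergence theorem \cite{BinghamOther87}. Thus both
  normalized sums differ from $\int_0^1|i/k-t|^{-\beta}\bar\nu(t)\,dt$
  by $o(1)$, uniformly in $i$.
\end{proof}

\begin{proposition}
  \label{propExact}
  Under the assumptions of Theorem \ref{theoThree},
  $H_\gamma(X_1^k)\simeq\frac{\gamma}{\gamma-1}\theta_k$ for every
  $\gamma\in(1,\infty]$.
\end{proposition}
\begin{proof}
  We have to show that $-\log\mu_\gamma(X_1^k)\simeq\theta_k$. Note
  that $\theta_k=k^{\beta+o(1)}$. Fix a small $\epsilon>0$ and take
  $\nu$ from Lemma \ref{lemEquilibrium}.

  For the upper bound, it suffices to consider $\gamma=\infty$, since
  $\mu_\gamma\ge\mu_\infty$. Put
  \begin{align}
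    h:=\frac{(1+\epsilon)\kappa_\beta\ell_k}{(1-\epsilon)r(k)}\,\Sigma_k\nu .
  \end{align}
  By (\ref{Potential}), we have $h_i\ge(1+\epsilon)\ell_k$ for all $i$ and
  $\frac12h^T\Sigma_k^{-1}h\le(1+\epsilon)^3(1-\epsilon)^{-2}\theta_k$.
  In the quantized case, the last term of (\ref{Shift}) is at most
  $k^{\beta-\epsilon(1-\beta)+o(1)}=o(\theta_k)$.

  In the softmax case, we may assume that $\Delta=s_D-s_{D-1}$,
  replacing $Z$ by $-Z$ if necessary. Then
  $-\log W(D|z)\le Ce^{-\Delta z}$ for $z\ge0$. By Lemma
  \ref{lemGauss}(c), the event $\max_i|Z_i-h_i|\le2\sqrt{\log k}$ has
  probability at least $\frac12\exp(-\frac12h^T\Sigma_k^{-1}h)$. On
  this event,
  $-\sum_i\log W(D|Z_i)\le k^{\beta-\epsilon(1-\beta)+o(1)}$. Letting
  $\epsilon\to0$, we get $H_\infty(X_1^k)\le(1+o(1))\theta_k$ in both cases.

  For the lower bound, consider $S:=\sum_i\nu_i|Y_i|$, which has
  $\mean S\le1$. It is the maximum of $\sum_i\pm\nu_iY_i$ over all
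  choices of signs. The covariance of $Y_1^k$ is dominated by
  $\Sigma_k$, so each of these sums has variance at most
  $\sum_{i,j}\nu_i\nu_j|r(i-j)|\le(1+\epsilon)r(k)/\kappa_\beta$.
  Lemma \ref{lemGauss}(b) yields
  \begin{align}
    \label{Deviation}
    P\big(S>(1-\epsilon)^2\ell_k\big)\le
    \exp\Big(-\frac{(1-\epsilon)^4-o(1)}{1+\epsilon}\,\theta_k\Big).
  \end{align}

  Suppose that $S\le(1-\epsilon)^2\ell_k$. By the Markov inequality,
  the indices with $|Y_i|\le(1-\epsilon)\ell_k$ have $\nu$-mass at
  least $\epsilon$. So there are at least $\epsilon k/C_\epsilon$ of
  them. For each of them,
  \begin{align}
    v_k(Y_i)\ge k^{-(1-\epsilon)(1-\beta)-o(1)}.
  \end{align}
  In the quantized case, this follows from (\ref{Uncertain}). In the
  softmax case, it follows from $1-\max_xW(x|z)\ge ce^{-\Delta|z|}$ and
  $P(|Z_i-Y_i|\le1)\ge1/2$. Hence (\ref{Residue}) gives
  \begin{align}
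    \mu_\gamma(X_1^k|Y)\le\mu_\infty(X_1^k|Y)^{1-1/\gamma}
    \le\exp\big(-k^{\beta+\epsilon(1-\beta)-o(1)}\big).
  \end{align}
  This is negligible compared with the right-hand side of
  (\ref{Deviation}). Since
  $\mu_\gamma(X_1^k)\le\mean\mu_\gamma(X_1^k|Y)$ and
  $\mu_\gamma(X_1^k|Y)\le1$, letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Cyclic long memory}
\label{secCyclic}

The exponent $(2+\beta)/3$ comes from a balance of two costs. A wave of
frequency $\omega$ and amplitude $a$ costs $a^2k^\beta$ in logarithmic
probability, and it leaves about $k/a$ letters undecided near its
zeros. A rational frequency lets the wave avoid its zeros on the
integers. For an irrational frequency, we show that every string forces
many nearly independent linear inequalities on $Z$.

\begin{proposition}
  \label{propCyclic}
  Under the assumptions of Theorem \ref{theoFour}:
  \begin{itemize}
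  \item[(a)] If $\omega$ is rational then
    $H_\infty(X_1^k)\asymp k^\beta\log k$.
  \item[(b)] For every $\omega$, we have
    $H_\infty(X_1^k)\le Ck^{(2+\beta)/3}$.
  \item[(c)] If $\omega$ is irrational and $q\ge k^{(1-\beta)/3}$ is
    the denominator of a convergent of its continued fraction, then
    $H_\infty(X_1^k)\ge c\lfloor k/(2q)\rfloor-\log2$.
  \end{itemize}
\end{proposition}
\begin{proof}
  We begin with a comparison. Put
  \begin{align}
    \varrho(n):=(1+|n|)^{-\beta}
    =\frac1{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-s}e^{-s|n|}\,ds .
  \end{align}
  The spectral density of $e^{-s|n|}$ is the Poisson kernel
  $\sinh s/(\cosh s-\cos2\pi\lambda)$. It is positive, and at least
  $c/s$ for $|\lambda|\le s\le2|\lambda|$. So the spectral density of
  $\varrho$ is at least $c|\lambda|^{\beta-1}$. Shifting it by
  $\pm\omega$, we obtain, for all real $w_j$,
  \begin{align}
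    \label{Compare}
    \var\sum_jw_jZ_j\le
    C\sum_{j,j'}w_jw_{j'}\varrho(j-j')\cos\big(2\pi\omega(j-j')\big).
  \end{align}
  In particular, $\|\Sigma_k\|=O(k^{1-\beta})$. Thus (\ref{CrudeBeta})
  gives the lower bound in (a).

  Next, let $h_j:=a\cos(2\pi\omega j+\varphi)$ for $1\le j\le k$, where
  $a\ge1$. Its Fourier transform satisfies
  $|\hat h(\lambda)|\le a\sum_\pm\min\{k,|\lambda\pm\omega|^{-1}\}$,
  and $1/f(\lambda)\le C\min_\pm|\lambda\pm\omega|^{1-\beta}$. The
  Parseval identity and the Cauchy-Schwarz inequality, applied in the
  definition of the Cameron-Martin norm, give
  \begin{align}
    h^T\Sigma_k^{-1}h\le\int\frac{|\hat h|^2}{f}\le Ca^2k^\beta .
  \end{align}
  For rational $\omega$, choose $\varphi$ so that $|h_j|\ge ca$ for all
  $j$. Then (\ref{Shift}) with $a=C\sqrt{\log k}$ completes (a). For
  any $\omega$, the last term of (\ref{Shift}), averaged over
  $\varphi$, is at most $Ck/a$. Taking $a=k^{(1-\beta)/3}$ proves (b).

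  For (c), let $q'<q$ be the denominator of the preceding convergent.
  Then $q$ and $q'$ are coprime, and both $q\omega$ and $q'\omega$ lie
  within $1/q$ of an integer. Put $Q:=q+q'$ and consider
  $M:=\lfloor k/Q\rfloor$ consecutive segments of length $Q$ in
  $\{1,\ldots,k\}$. The multiples of $\omega$ are dense in the circle,
  so there is a probability vector $(\pi_t)_{t=1}^{t_0}$, depending
  only on $\omega$, such that
  $\sum_t\pi_te^{2\pi\mathrm{i}\omega t}=0$. For large $k$, we have
  $Q\ge t_0$.

  Fix a string $x$ of length $k$. For each segment $l$, we define a
  vector $w_l$ supported in that segment such that
  \begin{align}
    \label{Forced}
    X_1^k=x\implies G_l:=\sum_jw_l(j)Z_j\ge-u .
  \end{align}
  \begin{itemize}
  \item Suppose that $x$ is constant on the segment. Then it forces
    either $Z_j\ge-u$ throughout the segment or $Z_j\le u$ throughout
    the segment. Accordingly, let $w_l$ be a translate of $(\pi_t)$ or
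    of $(-\pi_t)$.
  \item Suppose that $x$ is not constant on the segment. Addition of
    $q$ modulo $Q$ runs through the whole segment in a single cycle,
    with steps $+q$ and $-q'$. So there are $j$, $j'$ in the segment
    with $|j-j'|\in\{q,q'\}$ and $x_j>x_{j'}$. Let $G_l:=Z_j-Z_{j'}$.
  \end{itemize}
  In both cases,
  \begin{align}
    \label{Filter}
    \|w_l\|_1\le2,\qquad\|w_l\|_2^2\ge\frac1{t_0},\qquad
    \Big|\sum_jw_l(j)e^{2\pi\mathrm{i}\omega j}\Big|\le\frac{2\pi}{q}.
  \end{align}

  The supports of the $w_l$ are disjoint, so the covariance of
  $(G_l)_{l=1}^M$ dominates $(\sigma^2/t_0)\mathbf{I}$. By
  (\ref{Compare}), it is dominated by a constant multiple of the matrix
  \begin{align}
    \Omega_{ll'}:=\operatorname{Re}\sum_{j,j'}
    w_l(j)e^{2\pi\mathrm{i}\omega j}\,
    w_{l'}(j')e^{-2\pi\mathrm{i}\omega j'}\varrho(j-j').
  \end{align}
  We always have $|\Omega_{ll'}|\le4$. For $n:=l-l'\ge2$, write
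  $j-j'=nQ+t-t'$, where $t,t'\in[0,Q)$ are the positions within the
  segments. Then
  \begin{align}
    \varrho(j-j')=\varrho(nQ)+\varrho'(nQ)(t-t')
    +O\big((nq)^{-\beta}n^{-2}\big).
  \end{align}
  The last bound in (\ref{Filter}) applies twice to the constant term
  and once to each linear term. Hence
  $|\Omega_{ll'}|\le C(nq)^{-\beta}(q^{-1}+n^{-1})^2$, and so
  \begin{align}
    \max_l\sum_{l'}|\Omega_{ll'}|\le C\big(1+q^{-2-\beta}M^{1-\beta}\big)
    \le C\big(1+q^{-3}k^{1-\beta}\big)\le C .
  \end{align}
  Thus the covariance of $(G_l)_{l=1}^M$ lies between $c\mathbf{I}$ and
  $C\mathbf{I}$, uniformly in $x$, $q$, and $k$. Apply Lemma
  \ref{lemCrude} with $t=1$ to the channel that reports whether
  $G_l\ge-u$. By (\ref{Forced}), we get $P(X_1^k=x)\le2e^{-cM}$, which
  proves (c).
\end{proof}
\noindent
\emph{Remark:} For a constant string and irrational $\omega$, the same
argument works with segments of the fixed length $t_0$. The last sum in
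(\ref{Filter}) then vanishes, so $|\Omega_{ll'}|\le Cn^{-2-\beta}$. A
run of length $k$ therefore has probability at most $Ce^{-ck}$. By the
Borel-Cantelli lemma, the longest run in $X_1^n$ has length
$O(\log n)$ almost surely.

\section{Assembling the results}
\label{secFinal}

Relation (\ref{MainOne}) follows from Propositions \ref{propUpper} and
\ref{propLower} together with (\ref{Crude}). For (\ref{MainOneCond}),
write $B:=(X_{-\infty}^0,X_{k+1}^\infty)$. Given $Y$, the string
$X_{m+1}^{k-m}$ is independent of $B$. Hence (\ref{Erase}) yields
\begin{align}
  \mu_\gamma(X_1^k|B,Y)\le\mu_\gamma(X_{m+1}^{k-m}|Y)
  \le D^{2m}\mu_\gamma(X_1^k|Y).
\end{align}
Consequently,
\begin{align}
  H_\gamma(X_1^k)\ge H_\gamma(X_1^k|B)\ge H_\gamma(X_1^k|B,Y)
  \ge H_\gamma(X_1^k|Y)-O(m).
\end{align}
Proposition \ref{propDomination} and (\ref{Crude}) now complete the
proof of Theorem \ref{theoOne}.

The statements about $R^{(2)}_k$ in Theorems \ref{theoTwo},
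\ref{theoThree}, and \ref{theoFour} follow from Theorem \ref{theoOne},
the inequalities $H_\infty\le H_2\le2H_\infty$, and Propositions
\ref{propVariational}, \ref{propExact}, and \ref{propCyclic},
respectively. For part 2 of Theorem \ref{theoFour}, we use Proposition
\ref{propCyclic}(c) with $k=\lfloor q^{3/(1-\beta)}\rfloor$. For part
3, bounded partial quotients provide an admissible
$q\le Ck^{(1-\beta)/3}$ for every large $k$.

Finally, by the duality, $L^{(2)}_n=k\ge1$ implies
$R^{(2)}_k\le n\le R^{(2)}_{k+1}+k$. Under the assumptions of Theorem
\ref{theoThree}, this gives $\log n\simeq\theta_{L^{(2)}_n}$ almost
surely, and (\ref{MainThreeDual}) follows by inversion. The dual
statement in Theorem \ref{theoFour} follows in the same way.

\end{document}
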